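# Finite-Memory Payoff Enforcement beyond Zero-Determinant Strategies: Existence, Memory, and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero-determinant (ZD) strategy imposes a linear relation on the players' payoffs. Such strategies have been proposed for moving target defense (MTD), but they rarely exist when there are many targets. We determine which relations can be imposed by a strategy that sees only the last $m$ action profiles, in any finite two-player repeated game with observed actions and long-run average payoffs. We give a necessary and sufficient condition for some finite $m$ to suffice, and show that deciding it is NP-complete. Every additional round of memory enforces new relations, already when the enforcing player has three actions. For relations with entries in $[-1,1]$ at a small distance $\delta$ from the unenforceable ones, the worst-case memory is $\delta^{-2/3}$ up to a logarithmic factor. In single-resource security games, one round suffices for every enforceable relation. If the defender may also stay idle, coverage helps the defender and hurts the attacker, and every uncovered target pays the attacker more than its minimax value, then finite-memory enforcing strategies approach the optimal Stackelberg utility.

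## I. Introduction

MTD moves protection among targets over time, and it is commonly modeled as a repeated game in which the defender commits first. Cheng, Chen, Hong, Cao, and Skoglund [1] proposed to replace the costly strong Stackelberg equilibrium (SSE) of this game by a ZD strategy [2]. This is a memory-one rule that keeps the two utilities on a prescribed line, whatever the attacker does.

The obstacle is existence. With $K$ targets, a ZD strategy requires $K-2$ of the uncovered payoff pairs to be collinear, so a generic game with five or more targets has none. One would like to know whether this is a limit of unilateral control, of short memory, or only of the determinant formula.

The same question is basic to ZD theory. Dimou and McAvoy [3] ask whether longer memory enforces more relations. They show that a player who stores its previous *mixed* action needs nothing else. That stored quantity generally depends on the whole history, so their theorem leaves the question open for standard memory-$m$ strategies, which see only the last $m$ realized action profiles.

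We answer the question for long-run average payoffs. The contributions are as follows.

- We characterize the relations enforceable with finite memory (Theorem 1). In single-resource security games, memory one enforces every enforceable relation, including many that no ZD strategy enforces (Corollary 1). For robustly enforceable relations of positive slope, we find the defender's best utility and give conditions under which it approaches the optimal commitment value (Theorem 2, Corollary 2).
- We prove that the memory hierarchy is strict at every level, and that some enforceable relations lie outside it (Theorem 3). The worst-case memory has exponent exactly $2/3$ in the inverse robustness margin (Theorem 4).
- We give an explicit rule for exact enforcement (Algorithm 1), and prove that finite-memory enforceability is NP-complete (Theorem 5).

**Related work:** Two lines of research are relevant.

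*ZD strategy:* Akin [4] and McAvoy and Hauert [5] replaced the determinant argument of [2] by telescoping identities, and [5] used strategies supported on two actions. Ueda [6] characterized the existence of ZD strategies. In the discounted prisoner's dilemma, the memory-one strategies that enforce a linear relation are ZD or unconditional [7]. Memory-two ZD strategies [8] constrain correlations across rounds. The closest work is [3]. We use its pairs of mixed actions, and Lemma 1 is a finite-memory analogue of its correction identity.

*Bounded recall and commitment:* Blackwell's approachability [9] has an approximate bounded-recall version [10], whereas we require exact equality. Our upper bound borrows the averaging of restarted learners [11], projected gradient steps [12], and the Shiryaev–Roberts statistic [13]. Recognizable action patterns, used in Theorem 2, are familiar from bounded-memory folk theorems [14]. The unrestricted commitment benchmark is due to Zuo and Tang [15].

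**Organization:** Section II states the problem. Section III treats existence and performance, Section IV memory, and Section V computation. Section VI concludes, and the Appendix contains the proofs.

## II. Preliminary and formulation

### A. Game formulation

The defender and the attacker have finite action sets $\mathcal D$ and $\mathcal A$, and stage utilities $u_d$ and $u_a$. In round $t$ they simultaneously choose $d_t$ and $a_t$, which both then observe. The long-run utilities $\bar u_d,\bar u_a$ are the lower limits of the expected averages.

In the *$K$-target security game* of [1], $\mathcal D=\mathcal A=[K]$ with $K\ge2$. Player $l$ receives $U_l^c(a)$ if $d=a$, and $U_l^u(a)$ otherwise.

A *window* $h$ is a string of $m$ action profiles. We write $h\cdot(d,a)$ for the window obtained by appending $(d,a)$ and deleting the oldest profile. A *memory-$m$ strategy* assigns a mixed action $\pi(h)$ to each window, and specifies an initial window that stands for the rounds before play starts. The attacker is unrestricted.

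A *relation* is a matrix $f=\alpha u_d+\beta u_a+\gamma$. Every matrix arises in some game, for instance with $u_a=f$. We write $\|f\|=\max|f(d,a)|$, and $f(x,a)=\sum_d x(d)f(d,a)$ for any vector $x$.

**Definition 1.** A strategy *enforces* $f$ if, against every attacker strategy,
$$\frac1T\sum_{t=1}^T f(d_t,a_t)\to0\quad\text{almost surely.}$$
The least $m$ for which a memory-$m$ strategy enforces $f$ is $\operatorname{mem}(f)$. It is $\infty$ if there is none.

ZD strategies satisfy this definition. Almost sure convergence excludes a one-time lottery between two different relations.

### B. Revisiting ZD strategy

Call mixed actions $(x_+,x_-)$ a *sign pair* if
$$f(x_+,a)\ge0\ge f(x_-,a)\qquad\text{for all }a.$$

A ZD strategy for $f\ne0$ is a memory-one strategy with $\sum_k\phi_k(\pi(k|d,a)-\mathbf 1[k=d])=f(d,a)$ for some numbers $\phi_k$. The actions minimizing and maximizing $\phi$ then form a sign pair of distinct *pure* actions. This condition is also sufficient [6].

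With unrestricted strategies, $f$ is enforceable exactly when some sign pair exists. Necessity follows from the minimax theorem and sufficiency from [9]; see also [3]. Equivalently, the *margin*
$$\delta(f)=\min_{s\in\{+,-\}}\ \max_x\ \min_a\ s f(x,a)$$
is nonnegative. A positive margin equals the distance from $f$ to the unenforceable matrices.

### C. Problem statement

**Problem 1:** Determine when $\operatorname{mem}(f)$ is finite, how large it can be, and how to construct an enforcing strategy.

## III. Finite-memory enforcement

### A. Potentials and separated pairs

The impossibility results rest on the following identity.

**Lemma 1.** *Suppose a memory-$m$ strategy $\pi$ enforces $f$. There is a nonempty set $H$ of windows such that $h\cdot(d,a)\in H$ whenever $h\in H$ and $\pi(d|h)>0$, and there is $Q:H\to\mathbb R$ with*
$$Q(h)=f(\pi(h),a)+\sum_d\pi(d|h)\,Q(h\cdot(d,a))\qquad(h\in H,\ a\in\mathcal A).\tag{1}$$

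Define the *credits* $c_+=\max Q-Q$ and $c_-=Q-\min Q$. They are nonnegative, their sum is a constant $D$, and
$$\sum_d\pi(d|h)\,c_s(h\cdot(d,a))=c_s(h)+sf(\pi(h),a).\tag{2}$$

The constructions join two strategies, each of which guarantees one inequality.

**Definition 2.** Let $\pi_\pm$ be memory-$n$ rules with supports $\mathcal D_\pm(h)$, and let $r_\pm$ be real functions of the window. They form a *separated pair with delay $N$* if the following hold.

- **(S1)** For all $s,h,a$,
$$\Delta_s(h,a):=sf(\pi_s(h),a)+r_s(h)-\sum_d\pi_s(d|h)\,r_s(h\cdot(d,a))\ge0.$$
- **(S2)** For every $h$, neither of $\mathcal D_+(h),\mathcal D_-(h)$ contains the other.
- **(S3)** No history has $N$ consecutive rounds in which the defender's action lies in both current supports.

**Lemma 2.** *Given such a pair, Algorithm 1 of Section V enforces $f$ with memory $n+N+1$.*

### B. Existence

**Theorem 1 (Existence).** *We have $\operatorname{mem}(f)<\infty$ if and only if some sign pair satisfies one of these conditions:*

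1. $x_+=x_-$;
2. *$x_+$ and $x_-$ have disjoint supports;*
3. $\omega:=\min_a\,[f(x_+,a)-f(x_-,a)]>0$.

*The three conditions give memory at most $0$, $1$, and $2\lceil2\|f\|/\omega\rceil+2$, respectively.*

In particular, every relation with positive margin is enforced exactly with finite memory. If all three conditions fail, a defender who must raise the sum of $f$ can be led to the same window as one who must lower it.

Under condition 2, the strategy is the ZD rule with $x_\pm$ treated as two actions. After a profile $(d,a)$ with $d\in\operatorname{supp}x_s$, it plays
$$(1-\theta)x_s+\theta x_{-s},\qquad\theta=|f(x_s,a)|/(2L),$$
where $L$ is a large constant. This rule and fixed mixed actions are all that the model of [1] needs.

**Corollary 1 (Security games).** *If $|\mathcal D|=2$, or the game is a $K$-target security game, every enforceable relation has $\operatorname{mem}(f)\le1$.*

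*For $K\ge5$, no ZD strategy exists if no three of the points $(U_d^u(k),U_a^u(k))$ are collinear. For every $K\ge2$, memory one enforces $\bar u_d=\bar u_a$ on a nonempty open set of security games with $U_d^c>U_d^u$.*

### C. Performance

On a line of positive slope, an attacker who maximizes its own utility also maximizes the defender's. Following [1], consider the best feasible point of the line,
$$U^*(f)=\max\{u_d\cdot\mu:\ f\cdot\mu=0\},$$
where $\mu$ ranges over distributions on $\mathcal D\times\mathcal A$.

**Theorem 2 (Performance).** *Suppose $\alpha\beta<0$ and $\delta(f)>0$. For every $\varepsilon>0$, some finite-memory strategy enforces $f$ and earns at least $U^*(f)-\varepsilon$ against every best response. No strategy enforcing $f$ earns more than $U^*(f)$.*

Let $v=\min_x\max_a u_a(x,a)$. The attacker can always secure $v$. Hence, for any class of defender strategies, the SSE utility is at most the following value (see [15]):
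$$V^*=\max\{u_d\cdot\mu:\ u_a\cdot\mu\ge v\}.$$

**Corollary 2 (Approaching the optimal commitment).** *Add to a $K$-target security game an idle action that covers nothing. Suppose $U_d^c(k)>U_d^u(k)$, $U_a^c(k)<U_a^u(k)$, and $U_a^u(k)>v$ for all $k$. For every $\varepsilon>0$, some finite-memory strategy enforces a relation of positive slope and earns at least $V^*-\varepsilon$ against every best response.*

The idle action matters. Without it, these payoff conditions allow no relation of positive slope and positive margin (Appendix D).

## IV. Memory requirement

### A. A strict hierarchy

By Corollary 1, longer memory enforces nothing new when the defender has two actions. With three actions, every round counts.

**Theorem 3 (Hierarchy).** *Consider the matrix with rows $w,p,q$ and columns $0,1,2,3$ given by*
$$f_\varepsilon=\begin{pmatrix}0&1&-1&0\\ \varepsilon&-1&2&30\\ -\varepsilon&-2&1&-15\end{pmatrix}.$$
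*For every $m\ge2$, there is $\varepsilon\in(0,1]$ with $\operatorname{mem}(f_\varepsilon)=m$. The relation $f_0$ is enforceable, but $\operatorname{mem}(f_0)=\infty$.*

### B. The worst case

Let $M(\delta)$ be the supremum of $\operatorname{mem}(f)$ over all finite action sets and all $f$ with $\|f\|\le1$ and $\delta(f)\ge\delta$.

**Theorem 4 (Worst-case memory).** *There are absolute constants $c,C>0$ such that, for all sufficiently small $\delta>0$,*
$$c\,\delta^{-2/3}\ \le\ M(\delta)\ \le\ C\left(\frac{\log(1/\delta)}{\delta}\right)^{2/3}.$$
*The lower bound holds already for $3\times3$ matrices.*

The exponent has a simple source. To be distinguishable within $n$ rounds, the two sides must perturb their mixed actions by about $1/n$. They can share the resulting risk through a no-regret rule, which reduces its cost by a factor $\sqrt n$. The margin pays this cost when $n^{-3/2}\approx\delta$.

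## V. Strategy computation

### A. Algorithm design

Given a separated pair for $f\neq 0$, let $F=\|f\|$. Choose $L$ so that $\ell_s(h):=L-r_s(h)\ge3F+\max\Delta$ for all $s,h$. The algorithm keeps a state $(s,y)$ with $0\le y\le\ell_s(h)$, where $h$ holds the last $n$ profiles. Appendix B shows that this state can be read from the recent history.

> **Algorithm 1: One round of exact enforcement**
>
> There are two kinds of move. Each has a level, an action rule, and a new state.
>
> - *Stay$(s)$* has level $s\ell_s(h)$. It draws $d$ from $\pi_s(h)$. The new state is $(s,\ \ell_s(h\cdot(d,a))-\Delta_s(h,a))$.
> - *Leave$(s)$* has level $-sF$. It plays the first action $d$ in $\mathcal D_{-s}(h)\setminus\mathcal D_s(h)$. The new state is $(-s,\ F+sf(d,a))$.
>
> In state $(s,y)$:
>
> 1. If $\mathcal D_+(h)$ and $\mathcal D_-(h)$ are disjoint, the candidates are Stay$(s)$ and Stay$(-s)$. Otherwise they are Stay$(s)$ and Leave$(s)$.
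> 2. Randomize between the candidates so that the expected level is $sy$.
> 3. Execute the chosen move, observe $a$, and update the state.

### B. Computational complexity

Two linear programs compute $\delta(f)$ and, if it is nonnegative, a sign pair. For $\|f\|\le1$ and $\delta(f)>0$, each round of the strategy in Theorem 4 takes a number of arithmetic operations and square roots polynomial in the game size and $1/\delta(f)$.

Thus ZD existence and unrestricted enforceability can both be tested in polynomial time. The class between them is harder.

**Theorem 5 (Complexity).** *Deciding whether a rational matrix has $\operatorname{mem}(f)<\infty$ is NP-complete. For each fixed $m\ge1$, deciding whether $\operatorname{mem}(f)\le m$ is NP-hard.*

The hard instances have margin zero, as Theorem 1 requires.

## VI. Conclusion

For long-run average payoffs, finite memory enforces every relation of positive margin, and Theorem 1 settles the boundary cases. Once the defender has three actions, no fixed memory suffices in general. Single-resource security games need only one round, provided the ZD formula is applied to mixed actions. The logarithmic gap in Theorem 4 remains open, as does the characterization at a fixed discount factor.

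## Appendix

### A. Proof of Lemma 1

Against a uniformly random attacker, the windows form a finite Markov chain. Let $H$ be a recurrent class reached with positive probability. It has the stated closure property, and it is irreducible under every fully mixed stationary attacker strategy $\tau$. The attacker may switch to $\tau$ on entering $H$, so the stationary mean of $f$ under $\tau$ is zero.

Let $Q$ solve the Poisson equation of the uniform chain on $H$. Let $E(h,a)$ be the right side of (1) minus the left side, so that $\sum_aE(h,a)=0$ for every $h$. If $\nu_\tau$ is the stationary law under $\tau$, the terms in $Q$ cancel on averaging, and
$$\sum_h\nu_\tau(h)\sum_a\tau(a|h)E(h,a)=0.$$
Take $\tau$ uniform except at one window $h$. Since $\nu_\tau(h)>0$ and $\tau(\cdot|h)$ is any fully mixed action, $E(h,\cdot)=0$. ∎

### B. Proof of Lemma 2

Conditions (S1) and (S2), with the choice of $L$, make the moves well defined and preserve $0\le y\le\ell_s(h)$. The number $sy$ lies between the two candidate levels, so Step 2 is possible.

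Write $Q_t=s_ty_t$. For either move and every $a$, substitution shows that its level equals the expectation of $f(d,a)+Q_{t+1}$. Hence $f(d_t,a_t)+Q_{t+1}-Q_t$ is a bounded martingale difference. The strong law for such differences gives enforcement.

The two candidates have disjoint supports, so the action reveals the move. Therefore:

> (∗) The new state depends only on $h$, on $(d,a)$, and, when $\mathcal D_+(h)\cap\mathcal D_-(h)\ne\emptyset$, on the old sign.

Every action played lies in at least one support. If it lies only in $\mathcal D_s(h)$, the new sign is $s$. If it lies in both, the sign is unchanged. By (S3), the last $n+N$ profiles determine the sign. By (∗), the last $n+N+1$ determine the state. As the initial window, take the end of any sufficiently long possible run. ∎

### C. Proof of Theorem 1

*Necessity.* Apply Lemma 1. If $Q$ is constant, then $f(\pi(h),\cdot)=0$ and condition 1 holds.

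Otherwise, let $H_s=\{h\in H:c_s(h)=0\}$. These two sets are nonempty and disjoint. For $h_\pm\in H_\pm$, equation (2) shows that $(\pi(h_+),\pi(h_-))$ is a sign pair.

Suppose conditions 2 and 3 fail for every sign pair. Then some $d$ lies in both supports, and some $a$ has $f(\pi(h_+),a)=f(\pi(h_-),a)=0$. By (2), $h_s\cdot(d,a)\in H_s$ for both $s$. After $m$ such steps the two windows coincide, a contradiction.

*Sufficiency.* Under condition 1, always play $x_+$. Under condition 2, the constant rules $\pi_\pm=x_\pm$ with $r_\pm=0$ are separated, and (∗) gives memory one.

For condition 3, first *extend* the pair. With $z=x_+-x_-$, move $x_+$ along $z$ and $x_-$ along $-z$ as far as the simplex allows. Since $f(z,\cdot)\ge0$, no value $sf(x_s,a)$ decreases. Afterwards there are actions $p,q$ with
$$x_+(p)>0=x_-(p),\qquad x_-(q)>0=x_+(q).\tag{3}$$

Let $n=\lceil2F/\omega\rceil$. In a window of length $n$, consider the final run of rounds whose defender actions lie in both $\operatorname{supp}x_+$ and $\operatorname{supp}x_-$. Let $r_s(h)$ be the sum of $sf(x_s,a_t)$ over this run. Set
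$$(\pi_+,\pi_-)=\begin{cases}(p,x_-)&\text{if }r_+\ge F,\\(x_+,q)&\text{if }r_+<F\le r_-,\\(x_+,x_-)&\text{otherwise.}\end{cases}$$

When side $s$ plays $x_s$, the function $r_s$ rises by at most $sf(x_s,a)$. When it plays $p$ or $q$ instead, $r_s$ falls from at least $F$ to zero. This proves (S1), and (3) gives (S2). A run of length $n$ has $r_++r_-\ge2F$, which makes the supports disjoint. Thus (S3) holds with $N=n+1$, and Lemma 2 applies. ∎

### D. Proof of Corollary 1

With two actions, extending a sign pair with $x_+\ne x_-$ gives two distinct pure actions.

In a security game, $f(x,k)=f_k^u+(f_k^c-f_k^u)x(k)$, where $f^c_k$ and $f^u_k$ are the covered and uncovered values. Sort the targets into three classes, with $f_k^c-f_k^u$ positive, zero, and negative, in that order.

Suppose at least two classes are nonempty. Move all mass of $x_+$ outside the first nonempty class into it, and all mass of $x_-$ outside the last nonempty class into it. This preserves the signs and gives condition 2.

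If only the zero class is nonempty, then $f=0$. If only the positive or only the negative class is nonempty, then $x_+-x_-$ has entries of one sign, so $x_+=x_-$. This last case occurs whenever $U_d^c>U_d^u$, $U_a^c<U_a^u$, and $\alpha\beta<0$.

A sign pair of pure actions forces $f_k^u=0$ at the other $K-2$ targets, so their uncovered payoff pairs are collinear.

Finally, split the targets into two nonempty sets. Given $u_d$, choose $u_a$ so that $f=u_d-u_a$ has $(f_k^c,f_k^u)=(K,-1)$ on the first set and $(-K,1)$ on the second. The uniform distributions on these sets show $\delta(f)>0$, which is an open condition. ∎

### E. Proofs of Theorem 2 and Corollary 2

Under an enforcing strategy, every limit point $\mu$ of the expected profile frequencies has $f\cdot\mu=0$. This gives the upper bound.

For the construction, scale so that $\|f\|\le1$. Take $x_\pm$ with $sf(x_s,\cdot)\ge\delta>0$, and take $\mu$ attaining $U^*(f)$. Fix a *script*: a sequence in which each profile $c$ occurs $t\mu(c)+O(1)$ times among the first $t$ terms. The partial sums of $f$ along it are bounded.

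Fix $\zeta\in(0,1)$, a large integer $k$, and defender actions $p\ne q$. Play proceeds in blocks of $T=k^2$ rounds, each with a sign $s$.

- In round 1, play $p$ if $s=+$ and $q$ if $s=-$. Next play $q\,p^k\,q$. Afterwards play $q$ in every round whose index is divisible by $k$.
- In the first $\lfloor(1-\zeta)T\rfloor$ remaining rounds, follow the script as long as the attacker has followed it in this block.
- In all other rounds, play $x_s$.

Let $S=\sum_tf(x_t,a_t)$ over the block, where $x_t$ is the action or mixture prescribed given $s$. Then $\delta\zeta T-O(k)\le sS\le T$, so $sS\ge0$ for large $k$. Reverse the sign for the next block with probability $sS/(2T)$.

The next sign $s'$ satisfies $\mathbb E[Ts'\mid\text{past}]=Ts-S$. Also, $f(d_t,a_t)-f(x_t,a_t)$ is a martingale difference. The strong law again gives enforcement. The pattern $p^k$ occurs exactly once per block, so the last $2T$ profiles reveal the position, the signs, and $S$. The memory is therefore finite.

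By following the script, the attacker earns at least $u_a\cdot\mu-O(\zeta)$. Every best response earns at least as much. The enforced line has positive slope, so the defender earns at least $U^*(f)-O(\zeta)$. This proves Theorem 2.

For Corollary 2, let $\mu^*$ attain $V^*$. If $u_a\cdot\mu^*>v$, then $\mu^*$ is supported on global maximizers of $u_d$. These are covered profiles, where the attacker receives $U_a^c(k)\le v$, a contradiction. Thus $u_a\cdot\mu^*=v$.

Mix in a little of an uncovered profile to obtain $\mu$ with $v<u_a\cdot\mu<\min_kU_a^u(k)$ and $u_d\cdot\mu\ge V^*-\varepsilon/2$. For small $\xi>0$, the relation
$$f=(u_a-u_a\cdot\mu)-\xi\,(u_d-u_d\cdot\mu)$$
has positive margin, as shown by the idle action and a minimax mixture. Since $f\cdot\mu=0$, Theorem 2 applies. ∎

### F. Proof of Theorem 3

Set $R_0=0$ and, while $R_t<1$, set
$$R_{t+1}=\frac{2R_t+\varepsilon(1+R_t)}{1-R_t}.$$
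Each $R_t$ is continuous and nondecreasing in $\varepsilon$, and vanishes at $\varepsilon=0$. Moreover, $R_1=\varepsilon$, and $R_{t+1}\to\infty$ as $R_t\uparrow1$. So for $k=m-1$ we can choose $\varepsilon\in(0,1]$ with $R_0<\dots<R_k=1$.

*Memory $k$ fails.* Suppose otherwise and use (2). At a window with $c_+=0$, columns 1 and 2 show that the mixed action $x$ satisfies
$$x(p)+2x(q)\le x(w)\le2x(p)+x(q).$$
Hence $x(q)\le x(p)$ and $x(p)\ge1/5$. Column 3 then gives $D\ge f_\varepsilon(x,3)\ge3$.

Now let $c_s(h)\le R_t<1$ and $x=\pi(h)$. Column 1 for $s=+$, or column 2 for $s=-$, gives $x(w)\ge(1-R_t)/2>0$. Therefore
$$c_s(h\cdot(w,0))\le\frac{R_t+\varepsilon(1-x(w))}{x(w)}\le R_{t+1}.$$
Start from $c_s=0$ and repeat $k$ times, for each $s$. Both credits at the window $(w,0)^k$ are then at most 1. Thus $D\le2$, a contradiction.

For $\varepsilon=0$, all $R_t$ vanish, and this argument excludes every memory. Yet $((w+p)/2,(w+q)/2)$ is a sign pair.

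*Memory $k+1$ suffices.* In a window of length $k$, let $t$ be the length of the final run of $(w,0)$. Define
$$(r_+,r_-)=\begin{cases}(R_t,R_t)&\text{if }t\ge1,\\(0,0)&\text{if the last defender action is }p\text{ or }q,\\(0,1)&\text{if the last profile is }(w,1)\text{ or }(w,3),\\(1,0)&\text{if the last profile is }(w,2).\end{cases}$$
Let $\pi_s$ play $w$ with probability $(1-r_s)/2$. Otherwise $\pi_+$ plays $p$ and $\pi_-$ plays $q$. This gives (S2).

With $x=\pi_s(h)$, condition (S1) reads $x(w)\,r_s(h\cdot(w,a))\le r_s(h)+sf_\varepsilon(x,a)$. There are three cases.

- For $a=0$, it is the recursion for $R_t$ if $r_s<1$, and it is trivial if $r_s=1$.
- For $(s,a)=(+,1)$ or $(-,2)$, both sides vanish.
- In all other cases, the right side is at least $1/2\ge x(w)$.

The supports are disjoint after $(w,a)$ with $a\ne0$, and after $(w,0)^k$. This gives (S3).

When the supports overlap, the window contains a last profile other than $(w,0)$. If its defender action is $p$ or $q$, it reveals the current sign. Otherwise it is followed by a $w$ played under disjoint supports, which reveals the sign. By (∗), Algorithm 1 has memory $k+1$. ∎

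### G. Proof of Theorem 4: upper bound

Set
$$n=\left\lceil\left(\frac{4000\ln(6/\delta)}{\delta}\right)^{2/3}\right\rceil,\qquad\varepsilon=\frac{\delta\sqrt n}{20}.$$
For small $\delta$, we have $\delta n\le1/2$, $8\varepsilon\le0.1$, and $64\varepsilon^2\le0.1\delta$. Take $x_\pm$ with $sf(x_s,\cdot)\ge\delta$, extended so that (3) holds. Let $z=x_+-x_-$, so that $f(z,\cdot)>0$.

*Step 1: distinguishable mixtures.* For $t\ge0$, let $g_s\ge0$ be the negative part of $x_s+stz$. By continuity and (3), choose $t$ with $\max_s\|g_s\|_1=3\varepsilon$. Put
$$g=g_++g_-+\varepsilon(\mathbf 1_p+\mathbf 1_q),\qquad b_a=f(g,a).$$
Then $\|g\|_1\le8\varepsilon$ and $|b_a|\le8\varepsilon$. For $\lambda\in[0,1]$, define
$$Y_+=x_++\lambda(g+tz)+t_+z,\qquad Y_-=x_-+(1-\lambda)(g-tz)-t_-z.$$
These vectors are nonnegative at $t_\pm=0$. Take $t_\pm\ge0$ as large as nonnegativity permits. Their masses lie in $[1,1+8\varepsilon]$. Let $X_s$ be $Y_s$ normalized to mass one.

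The vector $Y_+$ vanishes at some coordinate with $z<0$, and there $Y_-\ge x_->0$. The symmetric statement also holds. So neither support contains the other.

Put $v_+=0$ and $v_-=1$. Since $sf(Y_s,a)\ge\delta+(\lambda-v_s)b_a$, normalization gives
$$sf(X_s,a)\ge\frac{\delta}{1.1}+(\lambda-v_s)b_a-64\varepsilon^2\ge0.8\delta+(\lambda-v_s)b_a.\tag{4}$$

We claim that some set has mass $A\ge2\varepsilon/3$ under one of $Y_\pm$, and at most $2A/3$ under the other.

- If $\lambda\ge2/3$, then $Y_+(p)\ge2\varepsilon/3$. Since $g(p)=tz(p)+\varepsilon$, also $Y_-(p)\le\varepsilon/3$.
- If $\lambda\le1/3$, use $q$ in the same way.
- Otherwise, assume by symmetry that $\|g_+\|_1=3\varepsilon$, and let $S=\operatorname{supp}g_+\subseteq\{z<0\}$. Then
$$Y_+(S)\le(1-\lambda)x_+(S)+\lambda\varepsilon\le\tfrac23\big(x_+(S)+\varepsilon\big),$$
while $Y_-(S)\ge x_-(S)+3(1-\lambda)\varepsilon\ge x_+(S)+\varepsilon$.

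The claim and the reverse triangle inequality give
$$B:=\sum_d\sqrt{X_+(d)X_-(d)}\le1-\tfrac12\left(\sqrt{A/1.1}-\sqrt{2A/3}\right)^2\le1-\frac{\varepsilon}{200}.\tag{5}$$

*Step 2: choosing $\lambda$.* Let $\eta=1/(16\varepsilon\sqrt n)$. Obtain $\lambda_k(h)$ by starting at $1/2$ and processing the last $k$ attacker actions in order. Each action $a$ adds $\eta b_a$, after which the value is projected onto $[0,1]$. Set
$$\lambda(h)=\frac1n\sum_{k=0}^{n-1}\lambda_k(h),\qquad G_s(h)=\frac1{2\eta n}\sum_{k=0}^{n-1}(\lambda_k(h)-v_s)^2.$$
Then $0\le G_s\le8\varepsilon\sqrt n\le1$. For $h'=h\cdot(d,a)$, projection gives
$$(\lambda_{k+1}(h')-v_s)^2\le(\lambda_k(h)-v_s+\eta b_a)^2.$$
Sum over $k$, add the new term $k=0$, and drop the term $k=n$. Since $32\eta\varepsilon^2+1/(8\eta n)=0.2\delta$, we obtain
$$G_s(h')\le G_s(h)+(\lambda(h)-v_s)b_a+0.2\delta.\tag{6}$$
From now on, $X_\pm$ and $B$ are evaluated at $\lambda(h)$.

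*Step 3: forcing separation.* In a round with defender action $d$, put
$$\rho_s=B^{-1}\sqrt{X_{-s}(d)/X_s(d)}$$
if $d$ lies in the supports of both $X_\pm$, and put $\rho_s=0$ otherwise. Its mean under $X_s$ is at most one. Define
$$\Lambda_s(h)=\frac\delta2\sum_{k=0}^n\ \prod_{\text{last }k\text{ rounds}}\rho_s.$$
This depends on the last $2n$ profiles, and $\Lambda_s(h')\le\delta/2+\rho_s\Lambda_s(h)$.

Let $r_s=G_s+\Lambda_s$. Set $\pi_s=X_s$, with one exception. If some $\Lambda_s\ge3$, choose one such $s$, preferring $+$, and let $\pi_s$ be a pure action in $\operatorname{supp}X_s\setminus\operatorname{supp}X_{-s}$. Condition (S2) holds in both cases.

When $\pi_s=X_s$, (4) and (6) give $\Delta_s\ge0.8\delta-0.2\delta-0.5\delta>0$. In the exceptional case $\rho_s=0$, so $\Delta_s\ge-1+3-(1+\delta/2)>0$. This proves (S1).

Suppose $n$ consecutive actions lie in both supports of $\pi_\pm$, and hence of $X_\pm$. In each of these rounds, $\rho_+\rho_-=B^{-2}$. By (5), some $s$ then has
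$$\Lambda_s\ge\tfrac\delta2\,e^{\varepsilon n/200}\ge3,$$
so the next supports are disjoint. Thus (S3) holds with $N=n+1$. Lemma 2, applied with window length $2n$, gives $\operatorname{mem}(f)\le3n+2$. ∎

### H. Proof of Theorem 4: lower bound

For small $\kappa>0$, take rows $w,p,q$, columns $1,2,3$, and
$$f=\begin{pmatrix}\kappa^2&-\kappa^2&0\\ \kappa-1&\kappa+1&2\\ -\kappa-1&1-\kappa&-1\end{pmatrix}.$$
The mixtures proportional to $(1,\kappa^2,0)$ and $(1,0,\kappa^2)$ show that $f/2$, which has norm one, has margin at least $\kappa^3/4$. So it suffices to prove $\operatorname{mem}(f)>1/(900\kappa^2)$. Suppose a strategy of memory $m\le1/(900\kappa^2)$ enforces $f$, and apply Lemma 1.

*Step 1: $D$ is bounded below.* The matrix is nonsingular, so $Q$ is not constant. Let $k\ge1$ be least such that $Q$ depends only on the last $k$ profiles. Choose $h,h'\in H$ that agree in their last $k-1$ profiles and have $Q(h)\ne Q(h')$.

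The value of $Q$ at a successor of either window depends only on the appended profile. Call it $\tilde Q(d,a)$. With $z=\pi(h)-\pi(h')$, equation (1) gives
$$f(z,a)+\tilde Q(z,a)=Q(h)-Q(h')\qquad\text{for all }a.$$
Thus $z\ne0$. Its entries sum to zero, so $|\tilde Q(z,a)|\le D\|z\|_1/2$. Hence
$$\max_af(z,a)-\min_af(z,a)\le D\|z\|_1.$$
At $\kappa=0$, the three values $f(z,a)$ are $-z(p)-z(q)$, $z(p)+z(q)$, and $2z(p)-z(q)$. They are equal only if $z=0$. By compactness, $D\ge D_0$ for an absolute constant $D_0>0$ and all small $\kappa$.

*Step 2: both credits can be kept small.* Suppose $c_s(h)\le\kappa$. Write $x=\pi(h)$, $\theta=1-x(w)$, and $b=\theta-\kappa^2x(w)$. In columns 1 and 2, in one order or the other,
$$0\le c_s(h)+sf(x,a)\le c_s(h)\pm b+\kappa\theta.$$
It follows that $|b|\le2\kappa$ and $\theta\le|b|+\kappa^2\le3\kappa$. In particular $x(w)>0$, and the right side above is at most $4\kappa$. From (2) and $1/(1-\theta)\le1+2\theta$,
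$$c_s(h\cdot(w,a))\le c_s(h)\pm b+9\kappa\theta.$$

Let $y_s=c_s(h)+\kappa\in[\kappa,2\kappa]$, and let $y_s^{(a)}$ be the same quantity after $(w,a)$. For small $\kappa$ we have $9\kappa\theta\le\kappa$, and so
$$y_s^{(1)}y_s^{(2)}\le(y_s+9\kappa\theta)^2-b^2\le y_s^2+45\kappa^2(|b|+\kappa^2)-b^2\le y_s^2(1+600\kappa^2).\tag{7}$$

Start one window at $c_+=0$ and another at $c_-=0$, and track $y_+$ on the first and $y_-$ on the second. Initially $y_+y_-=\kappa^2$. While $y_+y_-\le2\kappa^2$, both credits are at most $\kappa$. Multiplying (7) over $s$ then gives a common column $a\in\{1,2\}$ such that appending $(w,a)$ raises $y_+y_-$ by a factor of at most $1+600\kappa^2$.

Since $(1+600\kappa^2)^m\le e^{2/3}<2$, we can do this $m$ times. The windows then coincide, so $D=c_++c_-\le2\kappa$. This contradicts Step 1 for small $\kappa$. Taking $\kappa=(4\delta)^{1/3}$ completes the proof. ∎

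### I. Proof of Theorem 5

Conditions 1 and 3 of Theorem 1 can be tested by linear programming. So can condition 2, once a bipartition of $\mathcal D$ separating the supports is supplied. The problem is therefore in NP.

We reduce from Set Splitting, which is NP-complete [16]. Given a family of nonempty sets $S\subseteq[n]$, it asks whether there are disjoint $U,V\subseteq[n]$ that both meet every $S$.

Take the rows $p,q,1,\dots,n$. Describe a column by its entries at $p$, at $q$, and at $i\in[n]$. For each $S$, include
$$(-1,\ -n,\ \mathbf 1[i\in S])\qquad\text{and}\qquad(n,\ 1,\ -\mathbf 1[i\in S]).$$
Include also the four columns
$$(n,-1,-1),\qquad(1,-n,1),\qquad(1,0,0),\qquad(0,0,0).$$

If $U,V$ split the family, the uniform distributions on $\{p\}\cup U$ and $\{q\}\cup V$ form a sign pair with disjoint supports. Then $\operatorname{mem}(f)\le1$.

Conversely, for any sign pair, the first three extra columns force $x_+(p)>0$, $x_-(q)>0$, and $x_-(p)=0$. This excludes condition 1, and the zero column excludes condition 3. The two columns of each $S$ force both supports to meet $S$. So if $\operatorname{mem}(f)<\infty$, condition 2 holds and the supports split the family.

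On these instances, finite memory, memory one, and splittability are equivalent. Both hardness claims follow. ∎
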